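\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,setspace}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\def\pr{\textup{pr}}
\def\var{\textup{var}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\dd{\,\textup{d}}

\begin{document}
\onehalfspacing
\title{\bf\Large Doubly robust estimation of sharp sensitivity bounds:\\
a characterization of Rosenbaum's model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensitivity analysis retains a doubly robust estimator when confounding is parametrized by ratios of outcome means. We ask when the same is true for the sharp bounds of a model that restricts selection into treatment. We consider bounded outcomes with smooth positive densities, and models that confine the selection odds ratio to a uniformly integrable family of distributions. We allow any estimator and any pair of nuisance parameters that vary independently along smooth submodels. If the upper bound is quasi-concave in the outcome distribution, or if one nuisance parameter is a regular scalar, then a doubly robust estimator exists if and only if the bound is that of Rosenbaum's model. In particular, no such choice of nuisance parameters makes the marginal sensitivity model doubly robust. For Rosenbaum's model, we construct an estimator whose bias is exactly a product of two errors. One of its nuisance parameters is a weight function, which we show is unavoidable. We also prove that an estimator can be valid under a correct propensity score and sharp under a correct outcome distribution if and only if the upper bound is concave. Rosenbaum's bound is not concave, and we derive the tightest valid replacement.
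\end{abstract}

\section{Introduction}

Under unconfoundedness, an average causal effect can be estimated by outcome regression, by weighting, or by a doubly robust combination that is consistent when either working model is correct (Bang and Robins, 2005). Sensitivity analysis replaces unconfoundedness with a weaker assumption and the effect with a bound. The bound must still be estimated, with the same covariates and the same risk of misspecification. It therefore matters which sensitivity models preserve double robustness.

Lu and Ding (2023) observed that most sensitivity analyses are tied to a particular estimation strategy. Building on Robins (1999), they parametrized confounding by ratios of conditional outcome means and recovered all three estimators. Their parameters describe the bias directly. A second tradition restricts how strongly a hidden variable can affect treatment, and deduces the bias from the outcome distribution. It includes the model of Rosenbaum (1987), the marginal sensitivity model of Tan (2006), and divergence models (Jin et al., 2022). The known guarantees for their sharp bounds are weaker. For the marginal sensitivity model, the estimator of Dorn et al.\ (2025) is sharp only with a correct conditional quantile, although it can remain valid without one; see also Tan (2024). For Rosenbaum's model, Yadlowsky et al.\ (2022) gave an orthogonal estimator whose root-$n$ theory requires nuisance errors of smaller order than $n^{-1/4}$.

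These results do not say whether the limitation belongs to the estimators or to the models. Failure with one pair of nuisance parameters is inconclusive. The exponential tilt model, for example, becomes doubly robust once a baseline odds replaces the propensity score (Robins and Rotnitzky, 2001; Rotnitzky et al., 2021). General criteria for double robustness start from a given parametrization or a given form of the bias (Robins and Rotnitzky, 2001; Rotnitzky et al., 2021; Ying, 2024; Escanciano and Gazzei, 2026).

We let the model, the nuisance parameters and the estimator all vary. For bounded outcomes and uniformly integrable selection odds ratios, we obtain three results. First, the sharp bound in Rosenbaum's model has a doubly robust estimator with variation independent nuisance parameters. Second, on any convex open class of smooth positive densities, this property forces the bound to be Rosenbaum's. This converse requires that the bound be quasi-concave, as in the three models above, or that one nuisance parameter be a regular scalar. Third, validity under the propensity score model is compatible with sharpness under the outcome model exactly when the bound is concave. The marginal sensitivity model has this property, and Rosenbaum's model does not.

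The second result is related to the theorem that expectiles are the only law-invariant coherent risk measures with convex level sets (Weber, 2006; Bellini and Bignozzi, 2015; Ziegel, 2016; Delbaen et al., 2016). Our main step is to show that double robustness forces convex level sets even when both nuisance parameters are infinite-dimensional. That theorem is global, so we also prove the local version that we need. Our lower bounds use the random-partition argument of Robins and Ritov (1997).

\subsection{A running example}

Lu and Ding (2023) re-analyzed a study of smoking and homocysteine. To bound the effect on smokers from below, one needs an upper bound on the level that smokers would have had without smoking. An analyst may assume that two people with the same covariates differ in their odds of smoking by at most a factor $\Gamma$. Alternatively, the analyst may assume that each person's odds are within a factor $\Lambda$ of the odds given the covariates. The assumptions look similar, but they allow different protection against misspecification. Only the first admits a doubly robust estimator of its sharp bound. Only the second admits a sharp analysis that stays valid when just the propensity score is correct.

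\subsection{Organization of the paper}

Section~\ref{sec:review} reviews sharp bounds. Section~\ref{sec:dr} constructs the estimator for Rosenbaum's model and states the characterization. Section~\ref{sec:valid} treats validity under the propensity score model. Section~\ref{sec:ext} covers models for conditional means and shows that the characterization needs its side condition. Section~\ref{sec:disc} concludes. The supplementary material contains the proofs.

\section{Review of sharp bounds under selection models}\label{sec:review}

We observe $n$ independent copies of $(X,Z,Y)$, where $X$ contains the covariates, $Z$ is a binary treatment and $Y=Y(Z)\in[0,1]$. Let $e(X)=\pr(Z=1\mid X)\in(0,1)$, and let $\nu_X$ be the distribution of $Y$ given $Z=0$ and $X$. The average causal effect on the treated is $[E(ZY)-E\{ZY(0)\}]/E(Z)$. We study the upper bound on $E\{ZY(0)\}$. Replacing $Y$ with $1-Y$ gives the lower bound, and exchanging the treatment labels gives the bounds on $E\{(1-Z)Y(1)\}$.

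Suppose that $Z$ and $Y(0)$ are independent given $X$ and a hidden variable $U$. Let $L$ be the odds of treatment given $(X,U)$ divided by the odds given $X$. Then $E(L\mid Z=0,X)=1$ and $E\{Y(0)\mid Z=1,X\}=E(LY\mid Z=0,X)$.

\begin{definition}[selection model]\label{def:model}
A selection model is a nonempty, uniformly integrable set $\cL$ of nondecreasing functions $\ell:(0,1)\to[0,\infty)$ with $\int\ell=1$. It asserts that the quantile function of $L$ given $Z=0$ and $X$ belongs to $\cL$.
\end{definition}

Unconfoundedness is the model $\cL=\{1\}$. Write $Q_\nu$ for the quantile function of $\nu$. The sharp upper bound on $E\{ZY(0)\}$ is
\begin{equation}\label{eq:T}
\Psi=E\{e(X)T(\nu_X)\},\qquad T(\nu)=\sup_{\ell\in\cL}\int_0^1\ell(u)Q_\nu(u)\dd u .
\end{equation}
The rearrangement inequality gives the bound. For sharpness, let $U$ be uniform among controls and have density $\ell$ among the treated, and set $Y(0)=Q_{\nu_X}(U)$. Throughout, concavity and quasi-concavity of $T$ refer to mixtures of distributions.

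\begin{example}[marginal sensitivity and divergence models]\label{ex:msm}
The marginal sensitivity model requires $\Lambda^{-1}\le\ell\le\Lambda$. Its supremum is attained by the step function that jumps from $\Lambda^{-1}$ to $\Lambda$ at $\Lambda/(1+\Lambda)$ (Dorn and Guo, 2023). A divergence model requires $\int\varphi(\ell)\le c$ for a convex $\varphi$ with $\varphi(x)/x\to\infty$. In both cases a mixture of admissible distributions of $L$ is admissible. Mixing the joint distributions of $(L,Y)$ therefore shows that $T$ is concave.
\end{example}

\begin{example}[Rosenbaum's model]
For $\Gamma\ge1$, this model requires $c\le\ell\le\Gamma c$ for some $c>0$. Define
$$
\rho_t(y)=\Gamma(y-t)_+-(t-y)_+ .
$$
Then $L(Y-t)\le c\rho_t(Y)$, with equality for $L=c\Gamma^{1(Y>t)}$. Hence its bound $T_\Gamma(\nu)$ is the unique root $t$ of $\int\rho_t\dd\nu=0$ (Yadlowsky et al., 2022), which is an expectile (Newey and Powell, 1987). It is quasi-concave because $T_\Gamma(\nu)\ge t$ is equivalent to $\int\rho_t\dd\nu\ge0$.
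\end{example}

\section{Doubly robust sensitivity analysis}\label{sec:dr}

\subsection{Nuisance parameters and double robustness}

Describe a covariate stratum by the sub-density $f$ with $f(y)\dd y=\pr(Z=0,Y\in\textup{d}y\mid X=x)$. It determines the propensity score $e(f)=1-\int f$ and the outcome density $f/\int f$. Write $T(f)$ for the bound at that density and $\psi(f)=e(f)T(f)$, so that $\Psi=E\{\psi(f_X)\}$.

A \emph{regular class} $\cP$ is a nonempty convex open subset of $C^\infty[0,1]$ whose members are positive, have integral less than one, and have outcome means bounded away from $0$ and $1$. It may be a small neighborhood of a single sub-density. A \emph{smooth family} is a map $u\mapsto f_u\in\cP$, defined near $0\in\mathbb R^k$, with $f_u(y)$ infinitely differentiable in $(u,y)$. A \emph{nuisance parameter} is any map from $\cP$ to any set.

\begin{definition}[variation independence]\label{def:vi}
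Nuisance parameters $A$ and $B$ are variation independent if, for every smooth family $f_u$, there is a smooth family $f_{u,v}$ such that, near the origin,
$$
f_{u,u}=f_u,\qquad A(f_{u,v})=A(f_u),\qquad B(f_{u,v})=B(f_v).
$$
\end{definition}

This is a local and smooth form of the usual requirement, similar to the local product structure of Chen et al.\ (2026). The propensity score and the outcome distribution satisfy it. Some such requirement is needed to exclude choices such as $A(f)=B(f)=f$.

\begin{definition}[double robustness]\label{def:dr}
The bound is doubly robust on $\cP$ with respect to $(A,B)$ if the following holds. For any measurable working functions $a(x)$ and $b(x)$ with finitely many values in $A(\cP)$ and $B(\cP)$, some estimators $\hat\Psi_n$ satisfy
$$
\sup\pr(|\hat\Psi_n-\Psi|>\eta)\to0\quad\text{for every }\eta>0 .
$$
The supremum is over all laws with $X$ uniform on $[0,1]$ and $f_x\in\cP$ for which either $A(f_x)=a(x)$ for all $x$ or $B(f_x)=b(x)$ for all $x$.
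\end{definition}

The estimators may depend on the data and the working functions in any way. Uniformity is essential, since nonparametric estimators can be pointwise consistent without any working model. The restrictions on $X$ and on the working functions make the negative results stronger. The estimator in the next subsection does not need them.

\subsection{Identification and estimation under Rosenbaum's model}

Let $\theta(X)=T_\Gamma(\nu_X)$. The usual orthogonal score divides the treatment odds by the slope of $t\mapsto-\int\rho_t\dd\nu_X$ at its root. We use the slope of the chord instead:
$$
s(t,X)=1+(\Gamma-1)\int_0^1\nu_X\big[Y>\theta(X)+r\{t-\theta(X)\}\big]\dd r,
\qquad
w(t,X)=\frac{e(X)}{\{1-e(X)\}s(t,X)} .
$$
For numbers $t$ and $c$, define $\phi(t,c)=Zt+(1-Z)c\rho_t(Y)$.

\begin{theorem}[outcome regression and weighting]\label{thm:id}
Under Rosenbaum's model, for any outcome distributions on $[0,1]$,
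\begin{equation}\label{eq:bias}
E\{\phi(t,c)\mid X\}-e(X)\theta(X)=\{1-e(X)\}\,s(t,X)\,\{\theta(X)-t\}\,\{c-w(t,X)\}.
\end{equation}
Therefore $\Psi=E\{Z\theta(X)\}=E[\phi\{t,w(t,X)\}]$ for every $t$. Moreover, if $E[\phi\{t,c(t,X)\}\mid X]$ is constant over $t$ in an interval $J$ containing $\theta(X)$, then $c(t,X)=w(t,X)$ for all $t\in J\setminus\{\theta(X)\}$.
\end{theorem}

Each nuisance parameter can be fitted without the other. Asymmetric least squares among the controls estimates $\theta$. For a working model $w(t,X;\beta)$, choose a vector $d(t,X)$ with $\int_Jd(t,X)\dd t=0$ and solve
\begin{equation}\label{eq:fit}
\sum_{i=1}^n\int_J d(t,X_i)\,\phi_i\{t,w(t,X_i;\beta)\}\dd t=0 .
\end{equation}
By \eqref{eq:bias}, this equation is unbiased under a correct weight model, however irregular $\theta(X)$ may be. When $\Gamma=1$ and the working weight is free of $t$, it reduces to covariate balancing. Combining the two fits gives
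$$
\hat\Psi^{\textup{dr}}=n^{-1}\sum_{i=1}^n\Big[Z_i\hat\theta(X_i)+(1-Z_i)\,\hat w\{\hat\theta(X_i),X_i\}\,\rho_{\hat\theta(X_i)}(Y_i)\Big].
$$

\begin{theorem}[double robustness]\label{thm:dr}
Let $\hat\theta$ and $\hat w$ be uniformly bounded, and either fixed or fitted on an independent sample. Let $r_\theta$ and $r_w$ be the $L_2$ norms of $\hat\theta(X)-\theta(X)$ and $\hat w\{\hat\theta(X),X\}-w\{\hat\theta(X),X\}$.
\begin{enumerate}
\item[(i)] Given the fits, $\hat\Psi^{\textup{dr}}$ has variance $O(n^{-1})$ and absolute bias at most $\Gamma r_\theta r_w$. It is unbiased if $r_\theta=0$ or $r_w=0$.
\item[(ii)] Suppose that $e(X)$ is bounded away from one, $\nu_X$ has no atom at $\theta(X)$, $r_\theta+r_w=o_p(1)$ and $r_\theta r_w=o_p(n^{-1/2})$. Then $n^{1/2}(\hat\Psi^{\textup{dr}}-\Psi)$ is asymptotically normal with mean zero and variance $\var(\phi[\theta(X),w\{\theta(X),X\}])$.
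\item[(iii)] On any regular class, $\theta$ lies in the interior of some compact interval $J\subset(0,1)$, and $A=\theta$ and $B=\{w(t):t\in J\}$ are variation independent.
\end{enumerate}
\end{theorem}

At the true nuisance values, $\phi$ is the score of Yadlowsky et al.\ (2022), so the limit in (ii) is unchanged. The difference is that the bias has no separate term in $r_\theta^2$. Part (iii) shows that this is not achieved by hiding $\theta$ inside the weight: with $w$ held fixed, $\theta$ is still locally free.

\subsection{A characterization of Rosenbaum's model}

The next theorem is our main result. Call a nuisance parameter a \emph{regular scalar} if it is real-valued, is infinitely differentiable along smooth families, and has a nonzero directional derivative at every $f\in\cP$. The propensity score, the outcome mean and an outcome quantile are examples.

\begin{theorem}[characterization]\label{thm:main}
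Let $T$ be the bound of a selection model and $\cP$ a regular class. Suppose that the bound is doubly robust on $\cP$ with respect to a variation independent pair $(A,B)$, and that at least one of the following holds:
\begin{enumerate}
\item[(a)] $T$ is quasi-concave;
\item[(b)] $A$ or $B$ is a regular scalar.
\end{enumerate}
Then there is a constant $\Gamma\ge1$ such that $T=T_\Gamma$ on $\cP$. Conversely, $T_\Gamma$ is doubly robust on every regular class with respect to a variation independent pair, with both (a) and (b) satisfied.
\end{theorem}

Condition (a) leaves the dimensions of the nuisance parameters unrestricted, and condition (b) leaves the selection model unrestricted.

The proof counts signs in the Hessian of $\psi$. Double robustness makes the Hessian vanish along the level sets of each nuisance parameter. Variation independence then forces equal numbers of positive and negative directions. Quasi-concavity allows at most one positive direction, so the rank is at most two. The product of $e$ and $T$ already accounts for rank two, and so the level sets of $T$ must be flat. Among bounds of the form \eqref{eq:T}, only expectiles have flat level sets.

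\begin{corollary}\label{cor:no}
Let $\cL\ne\{1\}$, and let $(A,B)$ be variation independent on a regular class. The bound is not doubly robust with respect to $(A,B)$ if $T$ is concave, as in Example~\ref{ex:msm}, or if $A$ or $B$ is the propensity score.
\end{corollary}

For smooth bounds, such as that of the marginal sensitivity model, the failure appears at second order.

\begin{proposition}\label{prop:rate}
Let $(A,B)$ be variation independent on a regular class $\cP$, and let (a) or (b) hold. Suppose that $T$ is infinitely differentiable along smooth families and is not equal to any $T_\Gamma$ on $\cP$. Then there are $c,C>0$ such that, for each small $\delta>0$, some constant working functions have the following property. For every $n$, every estimator has worst-case mean absolute error at least $c\delta^2$ over laws at which one working function is exactly correct and the other is correct for a sub-density within $C\delta$ of $f_x$ in the supremum norm.
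\end{proposition}

A root-$n$ guarantee over such laws thus requires $\delta=O(n^{-1/4})$, whichever pair is chosen. Balakrishnan et al.\ (2023) gave lower bounds of this kind for other functionals with fixed nuisance parameters.

In Rosenbaum's model, the weight function cannot be replaced by something simpler.

\begin{proposition}\label{prop:unique}
Suppose that $T_\Gamma$ is doubly robust on a regular class with respect to $(A,B)$. If $f_0$ and $f_1$ share the value of $A$ or of $B$, and $\theta(f_0)<\theta(f_1)$, then their weight functions agree on $[\theta(f_0),\theta(f_1)]$. Such pairs exist whenever $A$ and $B$ are variation independent.
\end{proposition}

\section{Validity under the propensity score model}\label{sec:valid}

An upper bound remains useful when it is overestimated. We therefore consider a one-sided guarantee for the conventional nuisance parameters. In this section the outcome distributions on $[0,1]$ are arbitrary. As before, $X$ is uniform and the working functions $\tilde e(x)\in(0,1)$ and $\tilde\nu_x$ take finitely many values.

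Call an estimator \emph{valid} if $\pr(\hat\Psi_n<\Psi-\eta)\to0$ for every $\eta>0$, uniformly over laws with $e=\tilde e$. Call it \emph{sharp} if it is uniformly consistent for $\Psi$ over laws with $\nu=\tilde\nu$. These requirements are modeled on the results of Dorn et al.\ (2025). Define the concave envelope and the corresponding target by
$$
\bar T(\nu)=\sup\Big\{\sum_j\lambda_jT(\nu_j):\ \nu=\sum_j\lambda_j\nu_j\text{ is a finite mixture}\Big\},
\qquad \bar\Psi=E\{e(X)\bar T(\nu_X)\}.
$$

\begin{theorem}[tightest valid bound]\label{thm:valid}
For every selection model, the following hold.
\begin{enumerate}
\item[(i)] Every valid estimator satisfies $\hat\Psi_n\ge\bar\Psi-o_p(1)$ when both working functions are correct.
\item[(ii)] Some valid estimator is uniformly consistent for $\bar\Psi$ over laws with $\nu=\tilde\nu$.
\end{enumerate}
Hence valid and sharp estimators exist for all working functions if and only if $T$ is concave.
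\end{theorem}

The estimator in (ii) is the usual doubly robust estimator applied to a transformed outcome $K(Y)$, where $\int K\dd\nu\ge T(\nu)$ for all $\nu$. This use of weak duality follows Dorn et al.\ (2025), Jin et al.\ (2022) and Ji et al.\ (2023). Part (i) shows that no other method can do better. For Rosenbaum's model, the best transformation solves a quadratic program.

\begin{proposition}\label{prop:env}
For $\Gamma>1$, the bound $T_\Gamma$ is not concave, and
$$
\bar T_\Gamma(\nu)=\int y\dd\nu+(\Gamma-1)\inf_g\int g^2\dd\nu ,
$$
where the infimum is over continuous $g\ge0$ with $\Gamma^{1/2}g(y)+g(y')\ge(y'-y)^{1/2}$ for all $y<y'$. The smallest $\Gamma'$ such that $\bar T_\Gamma(\nu)\le T_{\Gamma'}(\nu)$ for all $\nu$ is $\Gamma^2$.
\end{proposition}

Suppose that Rosenbaum's model holds given $X$, and that the analyst computes the expectile bound after pooling strata with equal propensity scores. By Proposition~\ref{prop:env}, a guarantee for all outcome distributions requires $\Gamma^2$ in place of $\Gamma$.

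\begin{example}
Take $\Gamma=2$ and two equally likely strata with the same propensity score. Let the control outcomes have probabilities $(1/4,3/4,0)$ and $(0,7/8,1/8)$ on $(0,1/2,1)$. The mean is $0.469$, and the bound from the pooled distribution is $0.500$. The sharp bound is $(3/7+11/18)/2=0.520$. Pooling allows for a bias of $0.031$ when the model permits $0.051$.
\end{example}

\section{Extensions}\label{sec:ext}

\subsection{Sensitivity models for conditional means}

Lu and Ding (2023) and Sj\"olander et al.\ (2022) specify the counterfactual mean as a function of the observed mean $m=\int y\dd\nu$. Definition~\ref{def:dr} applies to such rules without change.

\begin{proposition}\label{prop:link}
Let $T(\nu)=H(m)$ for a bounded measurable $H$. It is doubly robust on a regular class $\cP$ with respect to some variation independent pair if and only if $H(m)=(\alpha m+\beta)/(\gamma m+\delta)$ on the range of $m$ over $\cP$, for constants with $\gamma m+\delta\ne0$ there.
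\end{proposition}

The ratio, difference and odds ratio scales have this form, and their doubly robust estimators are known. A nonzero shift on the probit scale does not have it on any interval. That function is analytic on $(0,1)$ and has a finite limit but an unbounded derivative at one endpoint, which is impossible for a ratio of linear functions.

\subsection{A selection model outside conditions (a) and (b)}

Theorem~\ref{thm:main} is false if both conditions are dropped.

\begin{proposition}\label{prop:range}
For $0<\lambda\le1$, let $\cL$ require $\sup\ell-\inf\ell\le\lambda$. On every regular class, its bound differs from every $T_\Gamma$ and is doubly robust with respect to a variation independent pair.
\end{proposition}

The pair in the proof consists of a two-dimensional parameter and a function-valued parameter.

\section{Discussion}\label{sec:disc}

The ratio model of Lu and Ding (2023) is doubly robust with the propensity score as one nuisance parameter. Corollary~\ref{cor:no} shows that, in the sense of Definitions~\ref{def:vi} and~\ref{def:dr}, no selection model other than unconfoundedness shares this property. For quasi-concave bounds, the analyst must choose between two weaker guarantees. Rosenbaum's model offers two routes to consistency, but its weight function depends on the outcome distribution and is harder to model than a propensity score. A concave model offers validity under the propensity score model.

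The characterization concerns continuous outcomes. It does not extend to binary outcomes, for which the bound of the marginal sensitivity model is piecewise linear. We have also not treated restrictions that depend on the propensity score, restrictions that average over the covariates, or time-varying treatments.

\section*{References}
{\small\singlespacing\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. \emph{Biometrics} 61, 962--973.

Bellini, F. and Bignozzi, V. (2015). On elicitable risk measures. \emph{Quantitative Finance} 15, 725--733.

Chen, Y., Kennedy, E. H., and Balakrishnan, S. (2026). On the equivalence between Neyman orthogonality and pathwise differentiability. arXiv:2603.15817.

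Delbaen, F., Bellini, F., Bignozzi, V., and Ziegel, J. F. (2016). Risk measures with the CxLS property. \emph{Finance and Stochastics} 20, 433--453.

Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. \emph{Journal of the American Statistical Association} 118, 2645--2657.

Dorn, J., Guo, K., and Kallus, N. (2025). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. \emph{Journal of the American Statistical Association} 120, 331--342.

Escanciano, J. C. and Gazzei, G. (2026). Debiasing functionals of conditional distributions. arXiv:2610.38529.

Ji, W., Lei, L., and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Jin, Y., Ren, Z., and Zhou, Z. (2022). Sensitivity analysis under the $f$-sensitivity models: a distributional robustness perspective. arXiv:2203.04373.

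Lu, S. and Ding, P. (2023). Flexible sensitivity analysis for causal inference in observational studies subject to unmeasured confounding. arXiv:2305.17643.

Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. \emph{Econometrica} 55, 819--847.

Robins, J. M. (1999). Association, causation, and marginal structural models. \emph{Synthese} 121, 151--179.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16, 285--319.

Robins, J. M. and Rotnitzky, A. (2001). Comment on ``Inference for semiparametric models: some questions and an answer'' by Bickel and Kwon. \emph{Statistica Sinica} 11, 920--936.

Rosenbaum, P. R. (1987). Sensitivity analysis for certain permutation inferences in matched observational studies. \emph{Biometrika} 74, 13--26.

Rotnitzky, A., Smucler, E., and Robins, J. M. (2021). Characterization of parameters with a mixed bias property. \emph{Biometrika} 108, 231--238.

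Sj\"olander, A., Gabriel, E. E., and Cioc\u{a}nea-Teodorescu, I. (2022). Sensitivity analysis for causal effects with generalized linear models. \emph{Journal of Causal Inference} 10, 441--479.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. \emph{Journal of the American Statistical Association} 101, 1619--1637.

Tan, Z. (2024). Model-assisted sensitivity analysis for treatment effects under unmeasured confounding via regularized calibrated estimation. \emph{Journal of the Royal Statistical Society, Series B} 86, 1339--1363.

Weber, S. (2006). Distribution-invariant risk measures, information, and dynamic consistency. \emph{Mathematical Finance} 16, 419--441.

Yadlowsky, S., Namkoong, H., Basu, S., Duchi, J., and Tian, L. (2022). Bounds on the conditional and average treatment effect with unobserved confounding factors. \emph{Annals of Statistics} 50, 2587--2615.

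Ying, A. (2024). A geometric perspective on double robustness by semiparametric theory and information geometry. arXiv:2404.13960.

Ziegel, J. F. (2016). Coherence and elicitability. \emph{Mathematical Finance} 26, 901--918.
\par}

\newpage
\begin{center}\LARGE\bf Supplementary Material\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

Section~\ref{sec:lemmas} gives three lemmas, and Section~\ref{sec:proofs} gives the proofs. Replacing $\cL$ with its $L_1$ closure does not change $T$, so we take $\cL$ to be closed. By Helly's selection theorem and uniform integrability it is then compact in $L_1$, and the supremum in \eqref{eq:T} is attained. In all lower bounds the treated outcomes have one fixed distribution.

\section{Lemmas}\label{sec:lemmas}

The first lemma adapts the construction of Robins and Ritov (1997). In it, $f$ may be a sub-probability measure without a density.

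\begin{lemma}\label{lem:mix}
Let $P$ be a law with uniform $X$ under which $f_x$ takes finitely many values $f_i$, on sets of probability $\pi_i$. Write each $f_i$ as a finite mixture $\sum_j\lambda_{ij}f_{ij}$. For every integer $M$ there is a random law $P^*$ such that:
\begin{enumerate}
\item[(i)] on the $i$th set, $f_x$ is always one of the $f_{ij}$;
\item[(ii)] $\Psi(P^*)$ has mean $\sum_{i,j}\pi_i\lambda_{ij}\psi(f_{ij})$ and variance $O(M^{-1})$;
\item[(iii)] the marginal law of $n$ observations from $P^*$ is within $n^2/M$ of $P^n$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
Intersect the sets with $M$ intervals of length $1/M$. Independently across the resulting cells, assign $f_{ij}$ to a cell of the $i$th set with probability $\lambda_{ij}$. The squared cell probabilities sum to at most $1/M$, which gives (ii). With probability at least $1-n^2/M$, the covariates fall in distinct cells. Given such covariates, the observations have the same law as under $P$.
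\end{proof}

\begin{lemma}\label{lem:aff}
Under Definition~\ref{def:dr}, $\psi$ is affine on the convex hull of each level set of $A$ and of each level set of $B$.
\end{lemma}

\begin{proof}
Let $f_1,\ldots,f_k$ share the value of $A$, and let $\bar f=\sum_j\lambda_jf_j$ be a mixture. Use the working functions $a\equiv A(f_1)$ and $b\equiv B(\bar f)$. Apply Lemma~\ref{lem:mix} with $f_x\equiv\bar f$ and $M=n^3$. Under $P$ the function $b$ is correct, so $\hat\Psi_n\to\psi(\bar f)$ in probability. Under every value of $P^*$ the function $a$ is correct, so $\hat\Psi_n\to\sum_j\lambda_j\psi(f_j)$ under the marginal law. By (iii), the limits agree. The argument for $B$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $\Gamma>1$ and let $f$ belong to a regular class. There is a smooth $h$ with $\int h=0$ such that $r\mapsto T_\Gamma(f+rh)$ has a positive second derivative at zero.
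\end{lemma}

\begin{proof}
Put $t(r)=T_\Gamma(f+rh)$, $t=t(0)$ and $D(y)=1+(\Gamma-1)1(y>t)$. The functions $1$, $D$ and $\rho_t$ are linearly independent, so we can choose $h$ with $\int h=\int Dh=0$ and $\int\rho_th\ne0$. Differentiating $\int\rho_{t(r)}(f+rh)=0$ twice gives
$$
t'(0)=\frac{\int\rho_th}{\int Df}\ne0,\qquad t''(0)=\frac{(\Gamma-1)f(t)\,t'(0)^2}{\int Df}>0 .
$$
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:id}}

The Lipschitz function $t\mapsto\int\rho_t\dd\nu_X$ vanishes at $\theta(X)$. Its derivative is $-\{1+(\Gamma-1)\nu_X(Y>t)\}$ almost everywhere. Hence
\begin{equation}\label{eq:chord}
E\{(1-Z)\rho_t(Y)\mid X\}=\{1-e(X)\}s(t,X)\{\theta(X)-t\}=\frac{e(X)\{\theta(X)-t\}}{w(t,X)} .
\end{equation}
Multiplying by $c$ and adding $e(X)\{t-\theta(X)\}$ gives \eqref{eq:bias}, and both formulas for $\Psi$ follow. For the last claim, the right side of \eqref{eq:bias} vanishes at $t=\theta(X)$. If it is constant on $J$, it vanishes throughout $J$.

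\subsection{Proof of Theorem~\ref{thm:dr}}

The summands of $\hat\Psi^{\textup{dr}}$ are bounded and $1\le s\le\Gamma$. Part (i) follows from \eqref{eq:bias} and the Cauchy--Schwarz inequality.

Under the conditions of (ii), $w$ is bounded and $w(\cdot,X)$ is continuous at $\theta(X)$. Therefore $\hat w\{\hat\theta(X),X\}\to w\{\theta(X),X\}$ in $L_2$, in probability. Since $\rho_t$ is Lipschitz in $t$, the fitted summand converges to the true summand in the same sense. By Chebyshev's inequality given the fits, their centered sample means differ by $o_p(n^{-1/2})$. The bias is also $o_p(n^{-1/2})$, so the central limit theorem applies.

For (iii), $\ell\ge1/\Gamma$ gives $m\le\theta\le1-(1-m)/\Gamma$, where $m$ is the outcome mean. Thus $J$ exists. If $\Gamma=1$, let $f_{u,v}$ have the outcome density of $f_u$ and the propensity score of $f_v$.

Suppose $\Gamma>1$, and put $g_u=f_u/e(f_u)$ and $a_u=1/w_u$. By \eqref{eq:chord},
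$$
\int\rho_tg_u=(\theta_u-t)a_u(t).
$$
The implicit function theorem shows that $\theta_u$ is smooth. The integral formula for $s$ then shows that $a_u(t)$ is smooth in $(u,t)$ for $t\in[0,1]$.

For continuous $k$, the second derivative of $t\mapsto\int\rho_tk$ is $(\Gamma-1)k(t)$. Hence $\int\rho_ta_v''/(\Gamma-1)$ differs from $a_v(t)$ by an affine function of $t$, with coefficients smooth in $v$. Take smooth probability densities $\beta_0$ and $\beta_1$ on $[0,1]$, supported to the left and to the right of $J$, with means $m_0<m_1$. For $t\in J$,
$$
\int\rho_t\beta_0=m_0-t,\qquad \int\rho_t\beta_1=\Gamma(m_1-t).
$$
These span the affine functions. So there are smooth $c_0(v)$ and $c_1(v)$ such that
$$
k_v=a_v''/(\Gamma-1)+c_0(v)\beta_0+c_1(v)\beta_1
$$
satisfies $\int\rho_tk_v=a_v(t)$ on $J$. Define
$$
g_{u,v}=g_v+(\theta_u-\theta_v)k_v,\qquad f_{u,v}=\frac{g_{u,v}}{1+\int g_{u,v}} .
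$$
Then $f_{u,u}=f_u$, and $f_{u,v}\in\cP$ near the origin because $\cP$ is open. For $t\in J$ we have $\int\rho_tg_{u,v}=(\theta_u-t)a_v(t)$. Thus $f_{u,v}$ has root $\theta_u$ and weight function $w_v$ on $J$.

\subsection{Proof of Theorem~\ref{thm:main}}

The converse follows from Theorem~\ref{thm:dr}(i) and (iii), since $T_\Gamma$ is quasi-concave and $\theta$ is a regular scalar. We prove the direct statement in six steps.

\paragraph{Step 1: $\psi$ and $T$ are smooth along smooth families.}
If two densities on $[0,1]$ are at least $c>0$, their quantile functions differ by at most $c^{-1}$ times the largest difference of their distribution functions. By \eqref{eq:T}, $\psi$ is therefore Lipschitz in the supremum norm on a ball around any $f_0\in\cP$, with some constant $C$.

Given $f_u$, take $f_{u,v}$ from Definition~\ref{def:vi}, and put $G(u,v)=\psi(f_{u,v})$ on a small closed cube. For fixed $v$, the $f_{u,v}$ lie in one level set of $B$. By Lemma~\ref{lem:aff}, $\psi$ is affine on their convex hull $S$. The linear span of $S-S$ consists of the positive multiples of elements of $S-S$, so the linear part of $\psi$ has norm at most $C$. By the Hahn--Banach theorem, $\psi$ agrees on $S$ with a continuous affine functional on $C[0,1]$ whose linear part has norm at most $C$.

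Hence $G(\cdot,v)$ is smooth, and each of its derivatives is bounded uniformly in $v$. The same holds with $u$ and $v$ exchanged. Multiply the continuous function $G$ by a smooth cutoff that equals one near the origin. Repeated integration by parts in one coordinate at a time shows that the Fourier transform of the product decays faster than every power. So $G$ is jointly smooth near the origin, and $\psi(f_u)=G(u,u)$ is smooth. Every point of a family can serve as its origin, which proves the claim for $\psi$ and for $T=\psi/e$.

In particular, at each $f\in\cP$ the directional derivatives define a linear form $T'$ and symmetric bilinear forms $T''$ and $\psi''$ on $C^\infty[0,1]$.

\paragraph{Step 2: the Hessian vanishes along level sets of $A$ and $B$.}
Let $f_r$ be a smooth one-parameter family in such a level set, with $f_0=f$. Write $f_r=f+rh_r$, where $h_r$ is smooth and $h_0$ is the tangent at zero. By Step 1, $R(r,q)=\psi(f+qh_r)$ is smooth. By Lemma~\ref{lem:aff}, $R(r,\cdot)$ is affine on $[0,r]$. Hence $\partial_q^2R(r,0)=0$ for small $r>0$, and letting $r\to0$ gives
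\begin{equation}\label{eq:null}
\psi''(h_0,h_0)=0 .
\end{equation}
The remaining steps use double robustness only through Step 1 and \eqref{eq:null}.

\paragraph{Step 3: the first derivative of $T$.}
Fix $f\in\cP$, put $t=T(f)\in(0,1)$, and let $\ell$ attain \eqref{eq:T}. Let $F_r$ and $Q_r$ be the distribution and quantile functions of the normalized $f+rh$. Write $F=F_0$ and $\dot F=\partial_rF_r|_{r=0}$. The differentiable function $T(f+rh)-\int\ell Q_r$ is nonnegative and vanishes at $r=0$, so its derivative there is zero. Substituting $u=F(y)$ gives
$$
T'(h)=-\int_0^1\ell\{F(y)\}\dot F(y)\dd y .
$$
Let $K_f$ be the primitive of $\ell\circ F$ with $\int K_ff=0$. Since $\dot F(0)=\dot F(1)=0$, integration by parts gives the first identity in
\begin{equation}\label{eq:K}
T'(h)=\frac{\int K_fh}{\int f},\qquad \int(y-t)K_f'(y)f(y)\dd y=0 .
\end{equation}
The second restates $\int\ell Q_0=t$ and $\int\ell=1$. The function $K_f$ is absolutely continuous, convex, nondecreasing and nonconstant. Hence $T'\ne0$, and $N_f=\{h:T'(h)=0\}$ is a hyperplane.

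\paragraph{Step 4: $T''$ vanishes on $N_f$.}
Since $\psi(f)=(1-\int f)T(f)$,
$$
\psi''(h,k)=e(f)T''(h,k)-T'(h)\textstyle\int k-T'(k)\int h .
$$
Rescaling $f$ does not change $T$, so $T'(f)=0$ and $T''(f,h)=-T'(h)$. Therefore
\begin{equation}\label{eq:hess}
\psi''(f,h)=-T'(h)\ \text{ for all }h,\qquad \psi''(h,h)=e(f)T''(h,h)\ \text{ for }h\in N_f .
\end{equation}
For a finite-dimensional space $W$ of directions, let $n_+(W)$ and $n_-(W)$ be the numbers of positive and negative eigenvalues of $\psi''$ on $W$. We claim that both are at most one.

Assume (b), and let $A$ be the regular scalar. By the implicit function theorem, every direction in the kernel of $A'$ is tangent to a smooth curve in a level set of $A$. By \eqref{eq:null}, $\psi''(h,h)=0$ on that hyperplane. Every two-dimensional space contains a nonzero element of the hyperplane, which proves the claim.

Assume (a). If $h\in N_f$ had $T''(h,h)>0$, then $r\mapsto T(f+rh)$ would have a strict local minimum at zero, contradicting quasi-concavity. So $\psi''(h,h)\le0$ on $N_f$, and $n_+\le1$ on every finite-dimensional space. Now apply Definition~\ref{def:vi} to the family $f+u$ with $u\in W$. Let $V_1$ and $V_2$ be the ranges of the derivatives of $f_{u,v}$ in $u$ and in $v$ at the origin. Differentiating $f_{u,u}=f+u$ shows that $W\subset V=V_1+V_2$.

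By \eqref{eq:null} and polarization, $\psi''$ vanishes on $V_1\times V_1$ and on $V_2\times V_2$. The quotient of $V$ by the null space of $\psi''$ on $V$ has dimension $n_+(V)+n_-(V)$, and the induced form is nondegenerate. A subspace on which it vanishes has dimension at most $\min\{n_+(V),n_-(V)\}$. The images of $V_1$ and $V_2$ span the quotient, so $n_+(V)=n_-(V)$. Hence $n_-(W)\le n_-(V)\le1$, which proves the claim.

Finally, suppose that $h\in N_f$ has $T''(h,h)\ne0$, and choose $k$ with $T'(k)=1$. By \eqref{eq:hess}, the matrix of $\psi''$ on $(f,h,k)$ is
$$
\begin{pmatrix}0&0&-1\\0&e(f)T''(h,h)&*\\-1&*&*\end{pmatrix}.
$$
It has rank three, contradicting the claim. Thus $T''(h,h)=0$ for all $f\in\cP$ and $h\in N_f$.

\paragraph{Step 5: $T(f)$ is an expectile with a parameter $\Gamma(f)$.}
Take $h\in N_f$ and $k$ with $T'(k)=1$. Near zero, the equation $T\{f+rh+q(r)k\}=t$ has a smooth solution with $q(0)=q'(0)=0$. Along this curve, $T'(h+q'k)=0$ and
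$$
T''(h+q'k,h+q'k)+q''T'(k)=0 .
$$
Step 4 gives $q''=0$, so $T(f+rh)=t$ for small $r$. The same argument applies at every point of $\cP$. Hence the set of $r$ at which $r\mapsto T(f+rh)$ has value $t$ and derivative zero is both open and closed in the interval $\{r:f+rh\in\cP\}$. It follows that $T=t$ on all of $\cP_f=\cP\cap(f+N_f)$.

At any $\tilde f\in\cP_f$, the derivative of $T$ vanishes on $N_f$. So $K_{\tilde f}$ is a positive multiple of $K_f$. The second identity in \eqref{eq:K}, applied at each such $\tilde f$, shows that $h\mapsto\int(y-t)K_f'h$ vanishes on $N_f$. This linear form is therefore a multiple of $h\mapsto\int K_fh$, that is,
$$
(y-t)K_f'(y)=\kappa K_f(y)\quad\text{almost everywhere}
$$
for a constant $\kappa$. Thus $K_f(y)=c_+(y-t)^\kappa$ for $y>t$, and $K_f(y)=-c_-(t-y)^\kappa$ for $y<t$.

Because $K_f$ is nondecreasing and nonconstant with $\int K_ff=0$, it takes both signs, and $c_+,c_->0$. Continuity at $t$ gives $\kappa>0$. Convexity requires $\kappa\ge1$ on the right and $\kappa\le1$ on the left. Hence $\kappa=1$, and $K_f$ is proportional to $\rho_t$ with parameter $\Gamma(f)=c_+/c_-\ge1$. From $\int K_ff=0$ we obtain $T(f)=T_{\Gamma(f)}(f)$ and
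\begin{equation}\label{eq:Gamma}
\Gamma(f)=\frac{\int\{T(f)-y\}_+f(y)\dd y}{\int\{y-T(f)\}_+f(y)\dd y}.
\end{equation}

\paragraph{Step 6: $\Gamma(f)$ is constant.}
Fix $f$ and put $\Gamma=\Gamma(f)$. Let $\ell_u$ be the step function with integral one that is multiplied by $\Gamma$ at the point $u$. By Step 5, the maximizer at $\tilde f\in\cP_f$ is $\ell_{\tilde F(t)}$, where $\tilde F$ is the outcome distribution function of $\tilde f$.

The derivative of $F(t)$ in the direction $h$ is proportional to $\int\{1(y\le t)-F(t)\}h$. The function in braces is discontinuous, so it is not a multiple of $K_f$. This derivative is therefore nonzero for some $h\in N_f$. Consequently $\ell_u\in\cL$ for all $u$ near $F(t)$.

Now take any direction $h$ and small $r$. The value $T_\Gamma(f+rh)$ equals $\int\ell_uQ_r$ with $u=F_r\{T_\Gamma(f+rh)\}$, and this $u$ is near $F(t)$. Hence $T(f+rh)\ge T_\Gamma(f+rh)$. The ratio in \eqref{eq:Gamma} increases with the value of $T$, so $\Gamma(f+rh)\ge\Gamma(f)$. Along any line in $\cP$, the function \eqref{eq:Gamma} is thus differentiable and has a local minimum at every point. It is constant because $\cP$ is convex.

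\subsection{Proof of Corollary~\ref{cor:no}}

In either case, double robustness and Theorem~\ref{thm:main} would give $T=T_\Gamma$ on $\cP$. Since $\cL$ contains a nonconstant function and $Q_\nu$ is strictly increasing, $T$ exceeds the mean. So $\Gamma>1$. The line in Lemma~\ref{lem:convex} has a constant propensity score. Its positive second derivative contradicts concavity in the first case and Lemma~\ref{lem:aff} in the second.

\subsection{Proof of Proposition~\ref{prop:rate}}

By Steps 3--6 above, \eqref{eq:null} must fail for some curve $f_r=f+rh_r$ in a level set, say of $A$. Let $\bar f=f+\delta h_\delta/2$. Taylor's theorem for $R(\delta,\cdot)$ gives
$$
\Delta=\tfrac12\psi(f)+\tfrac12\psi(f_\delta)-\psi(\bar f)=\tfrac18\delta^2\psi''(h_0,h_0)+o(\delta^2).
$$
Use $a\equiv A(f)$ and $b\equiv B(\bar f)$. Apply Lemma~\ref{lem:mix} to $\bar f=(f+f_\delta)/2$. All the resulting laws belong to the stated class. We may assume that the estimator lies in $[0,1]$. As $M\to\infty$ with $n$ fixed, its risk at $P$ and its average risk at $P^*$ sum to at least $|\Delta|-o(1)$. The worst-case risk is therefore at least $|\Delta|/2$.

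\subsection{Proof of Proposition~\ref{prop:unique}}

Let subscripts refer to $f_0$ and $f_1$. For $\lambda\in(0,1)$, let $t$ be the root for $(1-\lambda)f_0+\lambda f_1$. Lemma~\ref{lem:aff} and \eqref{eq:chord} give, respectively,
$$
(1-\lambda)e_0(\theta_0-t)+\lambda e_1(\theta_1-t)=0,\qquad
\frac{(1-\lambda)e_0(\theta_0-t)}{w_0(t)}+\frac{\lambda e_1(\theta_1-t)}{w_1(t)}=0 .
$$
By the first equation, $t$ ranges over $(\theta_0,\theta_1)$. Together the equations give $w_0(t)=w_1(t)$, and continuity covers the endpoints. For existence, take a smooth family with $\theta(f_u)\ne\theta(f_0)$ for small $u\ne0$. The member $f_{u,0}$ shares $A$ with $f_u$ and $B$ with $f_0$, and its root differs from at least one of theirs.

\subsection{Proof of Theorem~\ref{thm:valid}}

For (i), fix $\eta>0$. Write each value $\nu$ of $\tilde\nu_x$ as a finite mixture with $\sum_j\lambda_jT(\nu_j)\ge\bar T(\nu)-\eta$, and keep the propensity score unchanged. Apply Lemma~\ref{lem:mix} with $M=n^3$. Every value of $P^*$ has $e=\tilde e$, and $\Psi(P^*)\ge\bar\Psi-\eta-o_p(1)$. Validity gives $\hat\Psi_n\ge\bar\Psi-\eta-o_p(1)$ under the marginal law, and hence under $P$.

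For (ii), let $W_1(\nu,\nu')=\int|Q_\nu-Q_{\nu'}|$ be the Wasserstein distance. For every $C>0$,
$$
|T(\nu)-T(\nu')|\le C\,W_1(\nu,\nu')+\sup_{\ell\in\cL}\int(\ell-C)_+ .
$$
The same inequality holds for $\bar T$. Indeed, if $\nu=\sum_j\lambda_j\nu_j$, applying the transition kernel of an optimal coupling to each component gives $\nu'=\sum_j\lambda_j\nu_j'$ with $\sum_j\lambda_jW_1(\nu_j,\nu_j')\le W_1(\nu,\nu')$. By uniform integrability, the concave function $\bar T$ is weakly continuous. Separating a point from its closed convex hypograph gives
\begin{equation}\label{eq:dual}
\bar T(\nu)=\inf\Big\{\int K\dd\nu:\ K\in C[0,1],\ \int K\dd\nu'\ge T(\nu')\text{ for all }\nu'\Big\},
\end{equation}
because an affine function dominates $T$ exactly when it dominates $\bar T$.

For each of the finitely many values of $\tilde\nu_x$, choose $K_x$ within $\eta$ of this infimum, and put $m_x=\int K_x\dd\tilde\nu_x$. Consider the sample mean of
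$$
Zm_X+(1-Z)\frac{\tilde e(X)}{1-\tilde e(X)}\{K_X(Y)-m_X\}.
$$
If $e=\tilde e$, its expectation is $E\{e(X)\int K_X\dd\nu_X\}\ge\Psi$. If $\nu=\tilde\nu$, its expectation is $E\{e(X)m_X\}\in[\bar\Psi,\bar\Psi+\eta]$. The summands are bounded by a constant that depends only on $\eta$ and the working functions. Letting $\eta\to0$ slowly enough with $n$ proves (ii). The last claim follows because $\bar T=T$ exactly when $T$ is concave; for necessity, use (i) with constant working functions.

\subsection{Proof of Proposition~\ref{prop:env}}

Lemma~\ref{lem:convex} shows that $T_\Gamma$ is not concave. We next identify the functions $K$ in \eqref{eq:dual}. Every mean-zero distribution on the line is a mixture of mean-zero distributions on at most two points. Since $\rho_t$ is strictly increasing, every $\nu$ with $T_\Gamma(\nu)=t$ is a mixture of distributions on at most two points with the same root. It therefore suffices to check the constraint on those distributions.

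Point masses require $K(y)\ge y$, so write $K(y)=y+(\Gamma-1)g(y)^2$ with $g\ge0$ continuous. For masses $p,q>0$ at $y<y'$, the root exceeds the mean by $(\Gamma-1)(y'-y)pq/(p+\Gamma q)$. The constraint becomes
$$
\Gamma g(y)^2+g(y')^2+\frac pq\,g(y)^2+\Gamma\frac qp\,g(y')^2\ge y'-y .
$$
The infimum of the left side over $p/q$ is $\{\Gamma^{1/2}g(y)+g(y')\}^2$. This proves the formula.

Rosenbaum's model with parameter $\Gamma$ is contained in the marginal sensitivity model with $\Lambda=\Gamma$, which is contained in Rosenbaum's model with parameter $\Gamma^2$. The middle bound is concave, so $\bar T_\Gamma\le T_{\Gamma^2}$.

Now let $1\le\Gamma'<\Gamma^2$. Let $\nu_1$ have mass $\Gamma'\epsilon$ at $0$ and $\nu_2$ have mass $\epsilon$ at $1$, each with its remaining mass at $1/2$. Their average $\nu$ has $T_{\Gamma'}(\nu)=1/2$, whereas
$$
\bar T_\Gamma(\nu)\ge\tfrac12T_\Gamma(\nu_1)+\tfrac12T_\Gamma(\nu_2)=\tfrac12+\tfrac14\epsilon\,(\Gamma-\Gamma'/\Gamma)+O(\epsilon^2).
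$$
The right side exceeds $1/2$ for small $\epsilon>0$.

\subsection{Proof of Proposition~\ref{prop:link}}

Lemmas~\ref{lem:mix} and~\ref{lem:aff} do not use the form \eqref{eq:T}. Fix $f\in\cP$, and take a smooth one-parameter family through $f$ along which $m$ has a nonzero derivative. By Definition~\ref{def:vi}, $m$ has a nonzero derivative along $f_{u,0}$ or along $f_{0,v}$. So one level set contains two sub-densities whose means lie on opposite sides of $m(f)$.

On the segment between them, $\psi$ and $e$ are affine in the mixing weight $\lambda$, and $m$ is a nonconstant ratio of affine functions of $\lambda$. Thus $H=\psi/e$ is a ratio of affine functions of $m$ near $m(f)$. Two such ratios that agree on an interval coincide. The range of $m$ is an interval, so one ratio applies throughout.

Conversely, take $A=m$ and $B=w=e/\{(1-e)(\gamma m+\delta)\}$. These are variation independent: give $f_{u,v}$ the outcome density of $f_u$ and the treatment odds $w_v(\gamma m_u+\delta)$. The function
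$$
ZH(\tilde m)+(1-Z)\tilde w\{\alpha Y+\beta-H(\tilde m)(\gamma Y+\delta)\}
$$
has conditional bias $e\{H(m)-H(\tilde m)\}(\tilde w/w-1)$. Its sample mean is therefore doubly robust.

\subsection{Proof of Proposition~\ref{prop:range}}

Let $d=\int(y-m)_+\dd\nu$. If $c\le L\le c+\lambda$, then $E(LY)-m=E\{(L-c)(Y-m)\}\le\lambda d$. Equality holds for $L=1+\lambda\{1(Y>m)-\nu(Y>m)\}$. So $T=m+\lambda d>m$, and $T\ne T_1$. For $\Gamma>1$, the function $\rho_T$ is not in the span of $1$, $y$ and $(y-m)_+$. A small perturbation can therefore change $\int\rho_T\dd\nu$ while preserving $m$ and $d$. Hence $T$ differs from $T_\Gamma$ on $\cP$.

Let $J\subset(0,1)$ be a compact interval with all the means in its interior. Put $b(t)=\int_0^1\nu\{Y>m+r(t-m)\}\dd r$, so that
$$
\int(y-t)_+\dd\nu=d+(m-t)b(t).
$$
Take $A=(m,d)$ and $B=(e,\{b(t):t\in J\})$. By this identity, the function
$$
Z(\tilde m+\lambda\tilde d)+(1-Z)\frac{\tilde e}{1-\tilde e}\Big[Y-\tilde m+\lambda\big\{(Y-\tilde m)_+-\tilde d-\tilde b(\tilde m)(Y-\tilde m)\big\}\Big]
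$$
has conditional mean $eT$ when either $A$ or $B$ is correct.

For variation independence, give $f_{u,v}$ the propensity score $e_v$ and the outcome density $\nu_v+k$. Here $k$ is $(m_u-m_v)b_v''$ plus a linear combination of four fixed smooth densities with distinct means, two on each side of $J$. The two on the right can add any affine function to $t\mapsto\int(y-t)_+k$ on $J$. Choose their coefficients so that this function equals $d_u-d_v+(m_u-m_v)b_v(t)$ on $J$. The two on the left do not affect it. Choose their coefficients so that $\int k=0$ and $\int yk=m_u-m_v$. All coefficients are smooth and vanish when $u=v$. The resulting family has $A(f_{u,v})=A(f_u)$ and $B(f_{u,v})=B(f_v)$.

\end{document}
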